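# Choosing the Number of Partitions in a Partition Scan: Sharp Minimax Limits and an Optimal Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition scan divides $n$ sites into $t$ groups of constant relative risk. We determine how well data can reveal whether $t$ groups are enough. Define the *deficit* as the baseline-weighted squared distance from the true risks to the nearest vector with at most $t$ distinct values, measured on the square-root scale for Poisson counts. Suppose the baselines lie within a constant factor of one another, $n$ is large, and $2\le t\le n^{1-\gamma}$ for a fixed $\gamma>0$. Then the smallest deficit that can be distinguished from zero has order

$$\frac{n^{1-1/(2t)}}{\min(t,\log n)}\quad\text{(Gaussian)},\qquad\qquad \frac{n^{1-1/(4t-4)}}{\min(t,\log n)}\quad\text{(Poisson)},$$

with constants independent of $t$. Nothing is assumed about the range of the risks, the gaps between them, or the group sizes.

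For bounded $t$, and baselines spread over at most $n^{1/6}$ dyadic ranges, the same rates hold with $n$ replaced by the number of sites in the fullest range. In each setting, one selection rule attains the limit for all these $t$ at once. It maximizes the deficit over a confidence set, and the consecutive partitions property turns this maximization into a linear program of polynomial size.

**Keywords:** partition scan, number of clusters, minimax testing, moment matching, linear programming

## 1 Introduction

The spatial scan statistic (Kulldorff, 1997) and the subset scan (Neill, 2012) compare counts $x_i$ with baselines $y_i$ in order to separate a high-risk set of sites from the rest. Pehlivanian and Neill (2023) extended these methods from two groups to $t$ groups, each with its own relative risk. For separable exponential families, they showed that an optimal partitioning is consecutive in the ratios $x_i/y_i$, so dynamic programming finds it exactly. Related structure goes back to Fisher (1958) and Chakravarty et al. (1982). For a prescribed $t$, the least-squares problem can now be solved in $O(n\log n)$ time (Chi and Lian, 2026).

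In applications, however, $t$ is part of the finding. An analyst who maps five strata of cancer risk implies that fewer would not fit and that five leave little unexplained. The maximized score does not settle either claim, because a search over all partitionings fits noise as readily as signal. Pehlivanian and Neill choose $t$ from the residuals of a power law fitted to successive score increments, and support this heuristic by simulation. This leaves open what a rule for choosing $t$ can guarantee.

We answer that question up to constants for Gaussian and Poisson data, in the two settings of the abstract. With comparable baselines, the limit is $n^{3/4}$ for $t=2$. It grows with $t$ until $t$ is of order $\log n$, and then stays at $n/\log n$ up to $t=n^{1-\gamma}$. For every fixed $t\ge3$, the Poisson problem is polynomially harder than the Gaussian problem, because a stratum with moderate counts can hide structure among strata with rare counts.

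The optimal rule rests on two observations. First, the deficit is concave in the distribution of risks, so its *largest* plausible value is easy to compute. Second, if the truth has at most $t$ levels, then *every* plausible distribution has a small deficit.

## 2 The partition deficit

The baselines $y_i>0$ are known and the counts are independent. We treat two models together.

| Model | Count | Parameter $\theta_i$ | $X_i$ | $P_z$ | $\hat z(X)$ |
|---|---|---|---|---|---|
| Gaussian | $x_i\sim N(q_iy_i,y_i)$ | $q_i\in\mathbb R$ | $x_i/\sqrt{y_i}$ | $N(z,1)$ | $X$ |
| Poisson | $x_i\sim\mathrm{Poisson}(q_iy_i)$ | $\sqrt{q_i}\ge0$ | $x_i$ | $\mathrm{Poisson}(z^2)$ | $\sqrt X$ |

In both models $X_i\sim P_{\sqrt{y_i}\theta_i}$. Let $\Theta_t$ be the set of parameter vectors with at most $t$ distinct entries, which we call *levels*.

**Definition 1.** *The* deficit *of $\theta$ at size $t$ is*
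$$D_t(\theta)=\min_{A\subset\mathbb R,\ |A|\le t}\ \sum_{i}y_i\operatorname{dist}(\theta_i,A)^2 .$$

In the Gaussian model, $D_t/2$ is the scan score lost on noiseless data by using $t$ partitions instead of $n$. In the Poisson model, $D_t$ is the Hellinger analogue of that loss.

**Definition 2.** *Fix $\alpha\in(0,\frac12)$. The* critical deficit *$D_t^*$ is the infimum of the numbers $r$ for which some possibly randomized test has rejection probability at most $\alpha$ on $\Theta_t$ and at least $1-\alpha$ on $\{\theta:D_t(\theta)\ge r\}$.*

**Definition 3.** *Fix $R\ge2$ and put $\bar y_s=R^s\min_iy_i$ for $s=0,1,\dots$.* Band *$s$ consists of the sites with $\bar y_s\le y_i<R\bar y_s$. We write $L$ for the number of nonempty bands and $m$ for the size of the largest band.*

We use three standard facts.

**(F1)** We have $P_z(|\hat z-z|\ge u)\le2e^{-u^2/2}$, and the total variation distance between $P_z$ and $P_{z'}$ is at most $|z-z'|$. These follow from the Chernoff bound and the Hellinger affinity.

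**(F2)** A baseline can be lowered to any smaller value without knowing $\theta_i$, by adding Gaussian noise or by binomial thinning.

**(F3)** An observation $X\sim P_z$ can be split into $k$ independent *copies* $Y_j\sim P_{z/\sqrt k}$, each nondecreasing in $X$ when the auxiliary randomness is fixed. In the Gaussian model, take $Y_j=X/\sqrt k+\xi_j-\bar\xi$ with independent standard normals $\xi_j$. In the Poisson model, let $Y_j$ count the occurrences of $j$ among the first $X$ terms of an independent uniform sequence on $\{1,\dots,k\}$. This device is known as data thinning (Neufeld et al., 2024).

## 3 Limits on choosing the number of partitions

The case $t=1$ is a classical homogeneity test, with Gaussian rate $\sqrt n$ (see Baraud, 2002), so we take $t\ge2$. Define
$$r_t=\frac{m^{1-1/(2\kappa)}}{\min(t,\log m)},\qquad \kappa=\begin{cases}t&\text{(Gaussian)},\\ 2t-2&\text{(Poisson)}.\end{cases}$$

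**Theorem 1.** *Fix $\gamma\in(0,1)$ and suppose $L=1$, so that $m=n$. There are positive $c,C,n_0$, depending only on $\alpha,R,\gamma$, such that for $n\ge n_0$,*
$$c\,r_t\le D_t^*\le C\,r_t\qquad\text{for all }2\le t\le n^{1-\gamma}.$$

**Theorem 2.** *Fix $T\ge2$ and suppose $L\le n^{1/6}$. There are positive $c,C,n_0$, depending only on $\alpha,R,T$, such that for $n\ge n_0$,*
$$c\,r_t\le D_t^*\le C\,r_t\qquad\text{for all }2\le t\le T.$$

The hypothesis of Theorem 2 holds for large $n$ whenever $\max y_i/\min y_i$ is polynomial in $n$. The bands do not add up: only the fullest one affects the rate.

Call $t$ *admissible* if it lies in the range of the theorem under consideration. Both upper bounds follow from a stronger statement.

**Theorem 3.** *In the setting of Theorem 1 or Theorem 2, there are statistics $V_t$, computed from linear programs of size polynomial in $n$, and a constant $C$ as in that theorem, with the following property. For every $\theta$, with probability at least $1-\alpha$, all admissible $t$ satisfy*

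*(i) $D_t(\theta)\le V_t$;*

*(ii) $V_t\le Cr_t$ if $\theta\in\Theta_t$.*

**Corollary 1.** *In either setting, let $\hat t$ be the smallest admissible $t$ with $V_t\le Cr_t$, or $\infty$ if there is none. There is a constant $C'$ such that, with probability at least $1-\alpha$:*

*(a) $\hat t\le t$ for every admissible $t$ with $\theta\in\Theta_t$;*

*(b) $D_{\hat t}(\theta)\le Cr_{\hat t}$ if $\hat t<\infty$;*

*(c) $\hat t=t_0$ if $\theta$ has exactly $t_0$ levels, $t_0\ge3$ is admissible, and $D_{t_0-1}(\theta)>C'r_{t_0-1}$.*

*Conversely, let $t$ be admissible. If a rule returns at most $t$ with probability at least $1-\alpha$ throughout $\Theta_t$, then it does so with probability greater than $\alpha$ for some $\theta$ with $D_t(\theta)\ge cr_t/2$.*

*Proof.* Parts (a) and (b) restate Theorem 3. The rate $r_t$ increases for $t\le\frac14\log m$ and has order $m/\log m$ thereafter. Hence $r_s$ is at most a constant multiple of $r_t$ when $s\le t$. For $s<t_0$ and suitable $C'$, this gives $V_s\ge D_{t_0-1}>Cr_s$, which proves (c). For the converse, apply the lower bound on $D_t^*$ to the test that rejects when the rule returns more than $t$. □

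The closest earlier work concerns i.i.d. samples from finite mixtures. Lindsay (1989) detects extra components through squared polynomials that vanish on the support. Heinrich and Kahn (2018) and Wu and Yang (2020) find minimax rates for estimating the mixing distribution. Liu and Zhang (2024) and Gassiat and Naulet (2026) study order selection for Gaussian mixtures in terms of the separation of the components. For fixed $t$, equal baselines and bounded means, our Gaussian exponent is the one suggested by the moment comparisons of Wu and Yang, and it agrees with the threshold of Liu and Zhang. The contributions here are the sharp dependence on $t$ for unrestricted parameter vectors, the Poisson rate, the effect of the baselines, and an optimal rule of polynomial size for growing $t$. Carpentier and Verzelen (2019) solve the analogous problem for the number of *nonzero* coordinates of a Gaussian mean, where the special level is known in advance.

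## 4 Efficient computation of an upper confidence bound

Using (F2), lower every baseline in band $s$ to $\bar y_s$. The observations in that band now satisfy $X_i\sim P_{z_i}$ with $z_i=\sqrt{\bar y_s}\,\theta_i$. Let $N_s$ be their counting measure, and let $G_s^0=\sum_i\delta_{z_i}$, summed over the band. For a measure $G$ on parameters, write $\mu_G=\int P_z\,dG(z)$.

Put $\tau=2\sqrt{\log n}+1$. Let $Z_s$ consist of the multiples of $1/n$, nonnegative in the Poisson model, that lie within $\tau$ of some $\hat z(X_i)$ in the band. Let $b\ge2$ be a constant to be chosen.

**Definition 4.** *The confidence set $\mathcal K_s$ consists of the nonnegative measures $G$ on $Z_s$, with total mass equal to the size of band $s$, such that*
$$|N_s(S)-\mu_G(S)|\le b\sqrt{Jm}\quad\text{for every $J\ge1$ and every union $S$ of $J$ intervals},\tag{1}$$
*and, in the Poisson model,*
$$\big|\sqrt{N_s(\{j\})}-\sqrt{\mu_G(\{j\})}\big|\le b(j+1)\quad\text{for }0\le j\le n.\tag{2}$$

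Discard any band for which $\mathcal K_s$ is empty. With $Z=\bigcup_sZ_s/\sqrt{\bar y_s}$, define
$$U_t=\max_{(G_s)\in\prod\mathcal K_s}\ \min_{A\subseteq Z,\ |A|\le t}\ \sum_s\int\operatorname{dist}(z,\sqrt{\bar y_s}A)^2\,dG_s(z),\qquad V_t=4R(U_t+1).\tag{3}$$
Restricting $A$ to $Z$ changes the inner minimum by a factor of at most two. Indeed, a center drawn at random from a weighted cluster has twice the optimal cost in expectation.

Optimizing a functional over a confidence set follows Donoho (1988) and Ignatiadis and Wager (2022). The distance in (1) is used in density estimation by Chan et al. (2014).

**Proposition 1.** *Both $U_t$ and the emptiness of each $\mathcal K_s$ are determined by linear programs of size polynomial in $n$.*

*Proof.* The variables are the masses of the $G_s$. Each constraint (2) confines a linear form to an interval.

The distinct observations and the open gaps around them divide the line into at most $2n+1$ cells. In (1) it suffices to consider unions of cells: shrink intervals to observations when maximizing $N_s-\mu_G$, and enlarge them through gaps when maximizing $\mu_G-N_s$. For each $J\le2n+1$ and each sign, the largest discrepancy is therefore a longest path in an acyclic graph. Its states record the current cell, the number of intervals used, and whether an interval is open. Arc lengths are linear in $G$, so an upper bound on this path is expressed by linear inequalities on vertex potentials.

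For the inner minimum in (3), assignment to the nearest center gives a consecutive partitioning of $Z$. The minimum is thus a shortest path through at most $t$ centers. The arc between successive centers carries the cost of the points between them, and the first and last arcs carry the cost of the two tails. These lengths are linear in $(G_s)$. By duality the shortest path is a maximum over potentials, which merges with the outer maximum. □

Let $b_s$ be the smallest value of $b$ for which $G^0_s$ satisfies (1) and, where applicable, (2). Then
$$\mathbb E\,b_s^2\le C_0\tag{4}$$
for an absolute constant $C_0$. To see this, note that unions of $J$ intervals have VC dimension $2J$. Their expected maximal discrepancy is therefore at most $C\sqrt{Jm}$ (Devroye and Lugosi, 2001; the symmetrization and chaining proof needs only independence). By bounded differences, the discrepancy exceeds $(C+u)\sqrt{Jm}$ with probability at most $e^{-2u^2J}$, and we sum over $J$. For (2), use $\mathbb E(\sqrt N-\sqrt{\mathbb EN})^2\le\operatorname{Var}(N)/\mathbb EN\le1$ and $\sum_j(j+1)^{-2}<\infty$.

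Let $\mathcal E$ be the event that $|\hat z(X_i)-z_i|\le\tau-1$ for all $i$. By (F1), $\Pr(\mathcal E)\ge1-2/n$.

**Proposition 2.** *In either setting, if $b$ is a sufficiently large constant and $n$ is large, then with probability at least $1-\alpha/2$ the event $\mathcal E$ holds and $D_t(\theta)\le V_t$ for all admissible $t$.*

*Proof.* Call band $s$ *good* if $b_s\le b-1$. Round each $z_i$ to the nearest multiple of $1/n$. By (F1), this changes each $\mu_{G_s^0}(S)$, and hence its square root, by at most one. On $\mathcal E$, the rounded measure of every good band therefore belongs to $\mathcal K_s$. The rounding error has Euclidean norm at most one, so the deficit $D_t^{\rm good}$ of the sites in good bands satisfies
$$D_t^{\rm good}\le R(\sqrt{U_t}+1)^2\le V_t/2 .$$
If $L=1$, the result follows from (4).

For several bands, we use the sensitivity bound of Langberg and Schulman (2010). Assume $D_t>0$ and write $\operatorname{cost}(A)$ for the sum in Definition 1. In an optimal clustering, let the cluster of site $i$ have center $c_i$ and total baseline $B_i$. Averaging the triangle inequality over this cluster gives $\operatorname{dist}(c_i,A)^2\le4\operatorname{cost}(A)/B_i$ whenever $|A|\le t$. Thus
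$$y_i\operatorname{dist}(\theta_i,A)^2\le\sigma_i\operatorname{cost}(A),\qquad \sigma_i=\frac{2y_i(\theta_i-c_i)^2}{D_t}+\frac{8y_i}{B_i},\qquad\sum_i\sigma_i\le2+8t .$$
By (4) and Markov's inequality, the $\sigma_i$ outside good bands sum to at most $\frac12$, except with probability $2(2+8t)C_0/(b-1)^2$. In that case $D_t^{\rm good}\ge D_t/2$. A union bound over $t\le T$ finishes the proof. □

## 5 A proof of the upper bounds by data splitting

Assume now that $\theta\in\Theta_t$ and that $\mathcal E$ holds. Fix a band $s$ and $G\in\mathcal K_s$, and write $G^0=G_s^0$ and $\beta=b+b_s$. Both measures have mass at most $m$. By the triangle inequality,
$$|\mu_G(S)-\mu_{G^0}(S)|\le\beta\sqrt{Jm},\qquad \big|\sqrt{\mu_G(\{j\})}-\sqrt{\mu_{G^0}(\{j\})}\big|\le\beta(j+1),\tag{5}$$
the second in the Poisson model only. Every support point of $G$ lies within $2\tau$ of a level.

When splitting into $k$ copies, we divide all parameters by $\sqrt k$ and say that we work in *$k$-units*. The measures $\mu_G$ and $\mu_{G^0}$ still describe the unsplit observations. Squared distances in $k$-units must be multiplied by $k$ before they enter (3).

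Let $A$ be the levels of $\theta$ in these units, padded by repetition to a multiset of size $t$. Let $d_1(z)\le\dots\le d_t(z)$ be the distances from $z$ to its elements.

### 5.1 Test functions that vanish at the levels

Constants in this subsection are absolute. Define
$$f_a(z)=\begin{cases}\min(1,|z-a|)&\text{(Gaussian)},\\ \min(1,|z-a|)\min(1,z+a)&\text{(Poisson)}.\end{cases}$$

**Proposition 3.** *For each parameter value $a$ there is a half-line $E_a$ such that*
$$c\,f_a(z)\le|P_z(E_a)-P_a(E_a)|\le C\,f_a(z)\quad\text{for all }z.$$

*Proof.* In the Gaussian model take $E_a=(-\infty,a]$. In the Poisson model take $E_a=(-\infty,j]$ with $j=\lfloor a^2\rfloor$. Then
$$-\tfrac{d}{dz}P_z(E_a)=\psi(z):=2z\,e^{-z^2}z^{2j}/j!\,.$$
Poisson probabilities are at most $\min(1,C/z)$, so $\psi(z)\le C\min(1,z)$.

We also have $\psi(z)\ge c\min(1,z)$ when $|z-a|\le\frac12$. This is immediate for $j=0$. For $j\ge1$, Stirling's formula gives $\psi(\sqrt j)\ge2/e$, and $|(\log\psi)'|\le8$ on $[\sqrt j-\frac12,\sqrt j+1]$. Integration proves the proposition for $|z-a|\le\frac12$, and monotonicity in $z$ gives the rest. □

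**Proposition 4.** *Let $h(Y_1,\dots,Y_k)$ satisfy $|h|\le H$ and be determined by $J$ events, each stating that one copy lies in a half-line. Let $g(z)$ be its mean when the copies are i.i.d. $P_z$. Then, in $k$-units,*
$$\Big|\int g\,d(G-G^0)\Big|\le2H\beta\sqrt{(J+1)m}.$$

*Proof.* Fix the auxiliary randomness in (F3). As a function of $X$, $h$ is constant on each of at most $J+1$ intervals. Apply (5) to the union of the intervals with positive discrepancy, and to the union of the others. Then average over the auxiliary randomness. □

For the rest of this subsection take $k=2t\le n$. A *level product* is a function $Q=\prod_{a\in B}f_a^2$ with $B\subseteq A$. In the Poisson model we also allow $Q=f_0\prod_{a\in B}f_a^2$ with $|B|<t$, and we put $w=\min(1,\max A)$. Let $p\le2t$ be the number of factors of $Q$, counted with multiplicity.

**Proposition 5.** *Every level product satisfies*
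$$\int Q\,dG\le C^t\Big(\int Q\,dG^0+\beta^2\sqrt m\Big).\tag{6}$$
*In the Poisson model with $w<1$, it also satisfies*
$$\int_{z\le2}Q\,dG\le C^t\Big(\int Q\,dG^0+\beta^2\sqrt m\,(w^p+m^{-1/2})\Big).\tag{7}$$

*Proof.* Give each factor $f_a$ its own copy $Y$, and multiply the variables $\mathbb 1\{Y\in E_a\}-P_a(E_a)$. Negate the product if the unsquared factor $f_0$ is present. By Proposition 3, its mean lies between $c^pQ$ and $C^pQ$. Proposition 4 then gives (6).

For (7), replace each factor $f_a$ by $z^2-a^2$. This gives a nonnegative polynomial $\Pi(z)=\sum_{j\le p}c_jz^{2j}$ with $|c_j|\le2^pw^{2(p-j)}$, and $Q\le\Pi\le6^pQ$ on $[0,2]$. The unsplit count $X$ has mean $kz^2$, so
$$e^{-kz^2}\Pi(z)=\sum_{j\le p}c_j\,j!\,k^{-j}\Pr(X=j).$$
We have $j!\,k^{-j}\le1$ and $\mu_{G^0}(\{j\})\le m(kw^2)^j/j!$. With $\beta'=\beta(2t+1)$, the second inequality in (5) yields
$$j!\,k^{-j}\,|\mu_G(\{j\})-\mu_{G^0}(\{j\})|\le2\beta'\sqrt m\,w^j+\beta'^2 .$$
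Summing over $j$ bounds $|\int e^{-kz^2}\Pi\,d(G-G^0)|$ by $C^t\beta^2(\sqrt m\,w^p+1)$. Finally, $G^0$ is supported on $[0,w]$, and $e^{-kz^2}\ge e^{-8t}$ on $[0,2]$. □

Write $\delta_j=\min(1,d_j^2)$, and define
$$W=\prod_{j\le t}\delta_j\quad\text{(Gaussian)},\qquad W=\prod_{j\le t-1}\delta_j^2\quad\text{(Poisson)}.$$
In both models $W$ has $\kappa$ factors. This is the source of the two exponents.

**Proposition 6.** *The integral of $W$ with respect to $G$ over $\{z:d_t(z)\ge m^{-1/8}/4\}$ is at most $C^t\beta^2\sqrt m$.*

*Proof.* Take $Q=\prod_{a\in A}f_a^2$, so that $\int Q\,dG^0=0$. In the Gaussian model $Q=W$, and (6) applies.

In the Poisson model, $f_a(z)\ge\min(1,|z-a|^2)$. On the stated region it follows that
$$Q\ge\delta_t^2W\ge m^{-1/2}W/256.$$
If $z\ge w/2$, then $Q\ge(w/2)^{2t}\prod_{j\le t}\delta_j\ge(w/2)^{2t}W$. If $z<w/2$, the largest level contributes at least $w^4/4$ and the other levels contribute at least $W$. Since $t\ge2$, again $Q\ge(w/2)^{2t}W$. Hence
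$$W\le\frac{C^t\,Q}{w^{2t}+m^{-1/2}} .$$
If $w=1$, apply (6). If $w<1$, apply (7) on $z\le2$, and apply (6) on $z>2$, where $Q=W=1$. □

### 5.2 Comparable baselines

A product of distances can be small near a dense group of levels. To obtain the sharp dependence on $t$, we spread such groups out without adding any centers. The argument is a version of the lemma of Cartan (1928). Given $\ell>0$, call $z$ *crowded* if $d_j(z)<j\ell$ for some $j$.

**Proposition 7.** *There is a set $A'$ of at most $t$ points such that $\operatorname{dist}(z,A')\le2\ell$ for crowded $z$, and $\operatorname{dist}(z,A')\le3d_1(z)$ for all other $z$.*

*Proof.* Each crowded $z$ is the center of an open interval of radius $j\ell$ containing at least $j$ elements of $A$. Choose disjoint intervals from this family greedily, largest $j$ first. Every crowded point is then within $2j\ell$ of the center of a chosen interval with index $j$.

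For each chosen interval, delete the elements of $A$ inside it. Insert instead the midpoints of $j$ equal pieces of the concentric interval of radius $2j\ell$. The number of points does not increase. Every crowded point and every element of $A$ is within $2\ell$ of the resulting set $A'$. An uncrowded point has $d_1\ge\ell$, so its distance to $A'$ is at most $d_1+2\ell\le3d_1$. □

**Proposition 8.** *In the setting of Theorem 1, suppose $\beta$ is bounded by a constant. For large $n$, there are $t$ centers whose cost for $G$, in the units of (3), is $O(r_t)$.*

*Proof.* Let $c_0>0$ be a small constant.

*Case 1: $t\le c_0\log m$.* Work in $2t$-units, and write the bound of Proposition 6 as $C_1^t\sqrt m$ with $C_1\ge1$. Set
$$\rho^2=e^4C_1\,m^{-1/(2\kappa)},\qquad\ell=\rho/t .$$
Choose $c_0$ so that $\rho\le1$ and $C_1^t\le m^{1/8}$.

An uncrowded point has $d_t\ge\rho\ge m^{-1/8}$ and $\delta_j\ge(j\rho/t)^2$ for all $j$. Keep one factor $\delta_1$ of $W$ and bound the others in this way. Since $t!/t^t\ge e^{-t}$ and $\kappa\ge t$,
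$$W\ge e^{-4t}\rho^{2\kappa}\,\delta_1/\ell^2\ge C_1^t\,m^{-1/2}\,\delta_1/\ell^2 .$$
By Proposition 6, the integral of $\delta_1$ over the uncrowded points is at most $m\ell^2$. Points with $d_1\ge1$ have $W=1$, so their mass is at most $C_1^t\sqrt m\le m^{5/8}$. In the units of (3), the set $A'$ therefore costs at most
$$2t\,(4m\ell^2+9m\ell^2)+36\tau^2m^{5/8}=O(r_t),$$
where we used $r_t\ge m^{3/4}/\log m$.

*Case 2: $c_0\log m<t\le m^{1-\gamma}$.* Here $r_t$ has order $m/\log m$. Let $k=\lfloor c_1\log m\rfloor$, work in $3k$-units, and put $\ell=M/k$. We will choose first a large constant $M$ and then a small constant $c_1$.

For each interval $I=[i,i+1)$, $i\in\mathbb Z$, that contains an uncrowded support point of $G$, choose one such point $z_I$. There are $O(t\tau)$ of these intervals. Let $B_I$ consist of the elements of $A$ at distance less than $M$ from $z_I$. Since $z_I$ is uncrowded, $|B_I|<k$. Define
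$$\pi_I(z)=P_z\big(|\hat z-z_I|\le M/2\big),\qquad g(z)=\sum_I\pi_I(z)^k\prod_{a\in B_I}\big(P_z(E_a)-P_a(E_a)\big)^2 .$$

For large $M$, (F1) gives $\pi_I\ge\frac12$ on $I$. If $z\in I$ is uncrowded, the $j$th nearest element $a$ of $B_I$ has $f_a(z)\ge(j/k)^2$. Proposition 3 therefore gives $g(z)\ge c_2^k$, where $c_2\in(0,1)$ does not depend on $M$.

At a level $a\in B_I$, the term of $g$ indexed by $I$ vanishes. At any other level, $\pi_I(a)\le2e^{-M^2/8}$. Choose $M$ so that this is at most $c_2/2$. Since $\sum_I\pi_I\le M+2$,
$$\int g\,dG^0\le m(M+2)(c_2/2)^{k-1}.$$

The function $g$ is the mean of a statistic of $3k$ copies, with $k$ copies used for $\pi_I^k$ and the rest for the product. This statistic is bounded by $M+2$ and is determined by $O(kt\tau)$ half-line events. By Proposition 4, the uncrowded points have total mass
$$O\big(2^{-k}m+c_2^{-k}\sqrt{kt\tau m}\big).$$
Choose $c_1$ so that $c_2^{-k}\le m^{\gamma/4}$. The mass is then $O(m^{1-c_3})$ for some $c_3>0$. In the units of (3), the set $A'$ costs at most
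$$3k\cdot4m\ell^2+O(\tau^2m^{1-c_3})=O(m/\log m).\qquad\square$$

### 5.3 Heterogeneous baselines

We now show that a band can hide a large deficit only if some gap between levels is close to its resolution. In this subsection $t\le T$, and $\lesssim$ and $\asymp$ hide constants depending on $T$.

Work in $2t$-units for band $s$, and put $\rho=m^{-1/(4\kappa)}$. Let $A_0=A$ in the Gaussian model and $A_0=A\cup\{0\}$ in the Poisson model. Define
$$\Gamma_s=\min_d\ \max(d/\rho,\ \rho/d),$$
where $d$ ranges over the nonzero distances between elements of $A_0$. Set $\Gamma_s=\infty$ if there are none. Each $d^2$ is multiplied by $R\ge2$ when $s$ increases by one. Summing geometric series gives
$$\sum_s\Gamma_s^{-2}\le4(t+1)^2.\tag{8}$$

**Proposition 9.** *We have $\int d_1^2\,dG\lesssim\beta^2\big(m\rho^2\Gamma_s^{-2}+\sqrt m\log n\big)$.*

*Proof.* Write $\Gamma=\Gamma_s$ and $\eta=\min(1,\rho\Gamma)$, so that $\eta\ge m^{-1/8}$. Since $\rho^{2\kappa}=m^{-1/2}$ and $\kappa\ge2$,
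$$\sqrt m\,\eta^{2-2\kappa}\le\sqrt m+m\rho^2\Gamma^{-2}.\tag{9}$$

Where $d_1\ge\eta/4$, we have $W\ge(\eta/4)^{2\kappa-2}\delta_1$. Where $d_1\ge1$, we have $W=1$. By Proposition 6, the region $d_1\ge\eta/4$ contributes $\lesssim\beta^2\sqrt m\,(\eta^{2-2\kappa}+\tau^2)$, which suffices by (9). If $\Gamma<10$, the remaining region contributes $\lesssim m\rho^2\Gamma^{-2}$, and we are done.

Suppose $\Gamma\ge10$. Then $A_0$ splits into groups of diameter at most $\rho/\Gamma\le\eta/10$, separated by at least $\eta$. Fix a group that meets $A$, and let $B$ consist of the elements of $A$ outside it. If the model is Poisson and the group contains $0$, put $a_0=0$ and $Q=f_0\prod_{a\in B}f_a^2$. Otherwise choose $a_0$ in the group and put $Q=f_{a_0}^2\prod_{a\in B}f_a^2$.

On the region $|z-a_0|\le\eta/2$, each $f_a$ with $a\in B$ varies by a bounded factor. So does $\min(1,z+a_0)$ in the Poisson case with $a_0\ne0$, because then $a_0\ge\eta$. Hence
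$$Q(z)\asymp\zeta\,(z-a_0)^2\quad\text{on this region},\qquad\zeta=Q(z_*)/\eta^2,\quad z_*=a_0+\eta/2 .$$
In particular, $\int Q\,dG^0\lesssim\zeta m\rho^2/\Gamma^2$. Put $\nu=1$ in the Gaussian model and $\nu=w^p+m^{-1/2}$ in the Poisson model. Proposition 5 gives
$$\int_{|z-a_0|\le\eta/2}(z-a_0)^2\,dG\lesssim m\rho^2/\Gamma^2+\beta^2\sqrt m\,\nu/\zeta .\tag{10}$$

We claim that $Q(z_*)\gtrsim\nu\,\eta^{2\kappa}$. In the Gaussian model, each of the $p\le2\kappa$ factors is at least $\eta/2$. In the Poisson model, each factor is at least $\eta^2/4$, so
$$Q(z_*)\gtrsim\eta^{4t}\ge m^{-1/2}\eta^{2\kappa}.$$
For the term $w^p$ there are two cases.

- If $z_*\ge w/2$, each factor is at least $\eta w/4$, so $Q(z_*)\gtrsim w^p\eta^p$.
- If $z_*<w/2$, then $w>\eta$ and the largest level belongs to $B$. Its two factors are each at least $w^2/2$, so $Q(z_*)\gtrsim w^4\eta^{2p-4}\ge w^p\eta^{\max(p,\,2p-4)}$.

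Since $\max(p,2p-4)\le4t-4=2\kappa$, the claim follows.

Thus $\nu/\zeta\lesssim\eta^{2-2\kappa}$, and (9) bounds the right side of (10) as required. The regions in (10) cover $\{d_1<\eta/4\}$, and $d_1\le|z-a_0|+\rho/\Gamma$ on each. Summing over at most $t$ groups completes the proof. □

*Proof of Theorem 3.* Propositions 1 and 2 give the computational claim and part (i). For part (ii), recall that restricting the centers to $Z$ costs a factor of at most two.

In the setting of Theorem 1, (4) shows that $\beta$ is bounded by a constant with probability at least $1-\alpha/2$. Proposition 8 then applies to every $G\in\mathcal K_s$ and to all admissible $t$ with $\theta\in\Theta_t$.

In the setting of Theorem 2, use the true levels as centers. On $\mathcal E$, Proposition 9 gives
$$U_t\lesssim\sum_s(b+b_s)^2\big(m\rho^2\Gamma_s^{-2}+\sqrt m\log n\big),$$
where the sum is over nonempty bands. The $\Gamma_s$ are not random. By (4) and (8), the right side has expectation $O(m\rho^2+L\sqrt m\log n)$. Since $m\ge n/L\ge n^{5/6}$, we have $L\le m^{1/5}$, so this expectation is $O(r_t)$. Markov's inequality and a union bound over $t\le T$ finish the proof. □

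Rejecting when $V_t>Cr_t$ proves the upper bounds in Theorems 1 and 2.

## 6 Matching lower bounds

We use two priors with matching moments, following Lepski et al. (1999) and Cai and Low (2011). As in Wu and Yang (2020), the null prior comes from Gauss quadrature: for any law with a density on a compact interval, there is a law on $k$ points of that interval with the same first $2k-1$ moments.

Consider a largest band $s$. By (F2), we may raise all its baselines to $R\bar y_s$, which only helps the tester. Put $z_i=\sqrt{R\bar y_s}\,\theta_i$. Draw these $m$ parameters independently from a prior $\pi_0$ with at most $t$ atoms, or from a prior $\pi_1$. Under both hypotheses, fix every other site at one level of $\pi_0$.

**Proposition 10.** *Suppose $t\le m^{1-\gamma}$ and $\pi_1$ dominates one half of the uniform law on an interval of length $\Lambda$. Then $D_t(\theta)\ge c\,m\Lambda^2/(Rt^2)$ with probability $1-o(1)$ under $\pi_1$, where $c>0$ is absolute.*

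*Proof.* Divide the interval into $12t$ equal cells. By Chernoff's inequality and a union bound, with probability $1-o(1)$ every cell receives at least $m/(48t)$ parameters. Any $t$ centers leave at least $9t$ cells at distance at least $\Lambda/(12t)$ from all of them. Returning to the original baselines loses a factor of at most $R$. □

Let $M_0$ and $M_1$ be the laws of one observation under the two priors. For a reference point $z_0$, put $u=z-z_0$ in the Gaussian model and $u=(z^2-z_0^2)/z_0$ in the Poisson model. Direct calculation gives $\int dP_z\,dP_{z'}/dP_{z_0}=e^{uu'}$. With $\pi=\pi_1-\pi_0$, it follows that
$$\mathcal S:=\int\frac{(dM_1-dM_0)^2}{dP_{z_0}}=\iint e^{uu'}\,d\pi\,d\pi=\sum_{j\ge0}\frac1{j!}\Big(\int u^j\,d\pi\Big)^2.\tag{11}$$

*Proof of the lower bounds in Theorems 1 and 2.* Let $\epsilon>0$ be a small constant. In each case below, $m\Lambda^2/t^2$ has order $r_t$, and the total variation distance between $M_0^{\otimes m}$ and $M_1^{\otimes m}$ is less than $(1-2\alpha)/2$. By Proposition 10, no test can then have both errors at most $\alpha$ at a sufficiently small constant multiple of $r_t$.

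*Case 1: Gaussian, $t<\log m$.* Let $\pi_1$ be uniform on $[-h,h]$, where $h^2=\epsilon t\,m^{-1/(2t)}$. Let $\pi_0$ be its $t$-point quadrature, and take $z_0=0$. By (11) and $j!\ge(j/e)^j$,
$$\mathcal S\le4\sum_{j\ge2t}\frac{h^{2j}}{j!}\le\frac{8(e\epsilon/2)^{2t}}m .$$
The prior $\pi_0$ has mean zero, so Jensen's inequality gives $M_0\ge e^{-h^2/2}P_0$. Hence $\chi^2(M_1\|M_0)\le e^{\epsilon t/2}\mathcal S$. For small $\epsilon$, this is an arbitrarily small multiple of $1/m$, uniformly in $t$. The divergence of the products is $(1+\chi^2)^m-1$, which is then small.

*Case 2: Poisson, $t<\log m$.* Put $k=t-1$, $z_0=\sqrt k$ and $h^2=\epsilon k\,m^{-1/(4k)}$. Both priors place mass $\frac12$ at $z_0$; this is the masking stratum. The other half of $\pi_1$ is uniform on $[0,h]$. The other half of $\pi_0$ is its $k$-point quadrature in the variable $\lambda=z^2$.

The kernel in (11) is $\exp((\lambda-k)(\lambda'-k)/k)$. Its modulus is at most $e^{4k}$ for complex $|\lambda|,|\lambda'|\le k$. By Cauchy's estimate, the coefficient of $\lambda^i\lambda'^j$ has modulus at most $e^{4k}k^{-i-j}$. Only the terms with $i,j\ge2k$ survive integration, so
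$$\mathcal S\le e^{4k}\Big(\sum_{i\ge2k}(h^2/k)^i\Big)^2\le\frac{4(e\epsilon)^{4k}}m .$$
The masking stratum gives $M_0\ge P_{z_0}/2$. Thus $\chi^2(M_1\|M_0)\le2\mathcal S$, and we conclude as before.

*Case 3: either model, $t\ge\log m$.* Put $k=\lceil\log m\rceil$ and $h=\epsilon\sqrt k$. Let $\pi_1$ be uniform on $\lfloor t/k\rfloor$ adjacent intervals of length $h$, starting at zero. In each interval, take $z_0$ to be the right endpoint, so that $|u|\le2h$. Obtain $\pi_0$ by $k$-point quadrature in $u$ on each interval.

By Cauchy–Schwarz and (11), the two mixtures associated with one interval have $L^1$ distance at most
$$\Big(4\sum_{j\ge2k}\frac{(2h)^{2j}}{j!}\Big)^{1/2}\le\sqrt8\,(2e\epsilon^2)^k\le m^{-2}.$$
The same bound holds for $M_0$ and $M_1$, so the products are within $1/m$. Finally, $\Lambda\ge th/(2k)$, so $m\Lambda^2/t^2$ has order $m/\log m$. □

Case 2 uses expected counts that tend to zero. These are necessary for the larger Poisson exponent.

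**Proposition 11.** *In the Poisson model, fix $t\ge2$, suppose $L=1$, and restrict both hypotheses to $q_iy_i\ge1$ for all $i$. Then the critical deficit has order $n^{1-1/(2t)}$, with constants depending on $\alpha,R,t$.*

*Proof.* In $2t$-units every level is at least $(2tR)^{-1/2}$, so $f_a(z)\ge c\min(1,|z-a|)$. By (6), Proposition 6 holds with the Gaussian $W$. Case 1 of Proposition 8, with $\kappa=t$, gives the upper bound.

For the lower bound, let $\lambda=z^2$ be uniform on $[2R-h,2R+h]$ under $\pi_1$, with $h=\epsilon n^{-1/(4t)}$. Let $\pi_0$ be its $t$-point quadrature, and take $z_0^2=2R$. By symmetry, $\pi_0$ puts mass at least $\frac12$ on $\lambda\ge2R$, so $M_0\ge e^{-h}P_{z_0}/2$. Then (11) gives $\chi^2=O(h^{4t})=O(\epsilon^{4t}/n)$. Proposition 10 applies with $\Lambda$ of order $h$. □

## 7 Conclusions

In the settings of Theorems 1 and 2, the size of a partition scan can be chosen with two guarantees. The selected size does not exceed the true number of risk levels, provided that number is admissible, and the deficit it leaves is at the minimax limit. Consecutive partitions make this choice computable, just as they make the scan itself computable.

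Several questions remain. We have not determined the rate for $t=n^{1-o(1)}$, or the joint dependence on growing $t$ and heterogeneous baselines. Our constants are not optimized and the linear programs are large, so routine use would require numerical calibration. Finally, the model places no spatial restriction on the groups. It would be useful to know how far connectivity or compactness lowers these limits.
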